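\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\avg}{\operatorname{avg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Gradient Flow in Wide CP Models:\\ Exact Loss Curves from Lazy to Rich Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We rigorously solve gradient flow (GF) for the Canonical Polyadic (CP) decomposition of a diagonal tensor of order $\nu\ge3$, with Gaussian initialization of scale $\sigma$ and width $H$ at least a fixed power of the dimension $p$. For the asymmetric model we find the loss at all times, for every $\sigma$ and every target spectrum. One parameter $\gamma\propto H\sigma^\nu/(\log H)^{(\nu-2)/2}$ governs the passage from lazy to rich learning. Each target component is fitted by the kernel up to the amplitude $\gamma$, and the rest of it is then captured abruptly by a single atom. This gives, in particular, the learning curve of modular addition with complex weights at every initialization scale. For the symmetric model of even order and the identity target we prove that the loss follows a power law down to a plateau and then drops at an explicit time. Finally, we prove that the Neural Tangent Kernel of the asymmetric model is stable already at width $p^{\nu-1}\operatorname{polylog}p$. These results determine which overparameterized regimes predicted by formal diagram expansions are realized by the actual flow.
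\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A wide model initialized at a large scale learns as a kernel method \cite{jacot,lazy}, while at a small scale it acquires features one at a time. Few nonlinear models can be solved across the whole range between these extremes. Yarotsky, Golikov and Gusev \cite{ygg1} proposed the CP decomposition of the identity tensor as a test case. They expanded the loss in powers of time, arranged the large-size limits along the faces of a \emph{Pareto polygon}, and summed the expansion on several faces.

Their theory is formal, and it leaves three questions open. When does the expansion describe the actual flow? What is the loss curve in the rich regimes with $\nu\ge3$, where their summation works only for gradient ascent? Is the Neural Tangent Kernel (NTK) stable in the lazy regime? Their later paper \cite{ygg2} treats the limit $\sigma\to0$ at fixed size, in which the kernel plays no role.

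\paragraph{Our contribution.}
We answer these questions for wide models, with $p$, $H$ and $\sigma$ varying jointly.
\begin{enumerate}
\item In Section \ref{sec:asym} we solve the asymmetric model for all orders $\nu\ge3$, all diagonal targets and all initialization scales. We also identify the decomposition selected by GF near the transition: its large atoms carry the \emph{soft-thresholded} target.
\item In Section \ref{sec:transition} we locate the boundary between lazy and rich learning, including its constant. We apply the solution to modular addition and to power-law spectra.
\item In Section \ref{sec:sym} we solve gradient \emph{descent} for the symmetric model of even order $\nu\ge4$, from below the mean-field scale up to any polynomially large initialization.
\item In Section \ref{sec:ntk} we prove the kernel stability conjecture of \cite{ygg1} in the predicted range of widths and scales, up to logarithmic factors. Some logarithmic factor in the scale is necessary.
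\end{enumerate}
Items 1--3 require $H\ge p^{1/c}$ for a small constant $c=c(\nu)$ that we do not optimize. We do not solve the balanced or underparameterized regimes. Appendix \ref{app:lit} compares our results with earlier work and credits the ideas that we use.

\section{The setting: wide CP models and diagonal targets}\label{sec:setting}

Fix $\nu\ge3$. The model and the target are
\begin{equation}
f=\sum_{k=1}^H A(u_k),\qquad A(u)=u^{(1)}\otimes\dots\otimes u^{(\nu)},\qquad F=\sum_{i=1}^p\lambda_ie_i^{\otimes\nu},\quad \lambda_i\in[0,1].
\end{equation}
We call $u_k$ an \emph{atom} and $i$ a \emph{row}. The \emph{identity target} has all $\lambda_i=1$. In the asymmetric scenario (ASYM) the vectors $u_k^{(m)}$ are separate parameters in $\mathbb R^p$ or $\mathbb C^p$. In the symmetric scenario (SYM) they all equal one vector $u_k\in\mathbb R^p$.

The initial weights are independent centered Gaussians with $\EE|u_{k,i}^{(m)}|^2=\sigma^2$, circular in the complex case. By rotation invariance, our results extend to targets that are diagonal in other orthonormal bases. With $R=f-F$ and the Frobenius norm, the loss and the flow are
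\begin{equation}
L=\tfrac12\|R\|^2,\qquad \dot u_k=-dA(u_k)^*R .
\end{equation}
Complex spaces are regarded as real Euclidean spaces. The flow exists for all $t\ge0$, since its squared displacement is at most $tL(0)$. The NTK of a set $\mathcal S$ of atoms is $\Theta_{\mathcal S}=\sum_{k\in\mathcal S}dA(u_k)dA(u_k)^*$. For the set of all atoms we write $\Theta$, so that $\dot R=-\Theta R$.

Throughout, $p,H\to\infty$, and $\sigma$ and $\lambda_i$ may depend on them. We write \emph{whp} for ``with probability tending to one''.

\section{ASYM: general solution [\ref{app:asym}]}\label{sec:asym}

\paragraph{Two time scales.}
Call $z_{ki}=(u_{k,i}^{(1)},\dots,u_{k,i}^{(\nu)})$ the \emph{cell} of atom $k$ in row $i$. Let $P(z)=\Re\prod_mz_m$, and let $b(z)\in(0,\infty]$ be the blow-up time of the equation $z'=\nabla P(z)$ started at $z$. This is the activation clock of \cite{ygg2}. Put $b_i=\min_kb(z_{ki}(0))$, and call the minimizing atom the \emph{winner} of row $i$. With $n=1$ for real weights and $n=2$ for complex weights, define
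\begin{equation}\label{eq:scales}
\kappa=\nu H\sigma^{2\nu-2},\qquad g=\sigma\sqrt{\frac{2\log H}{n\nu}},\qquad \tau_*=\frac{g^{2-\nu}}{\nu-2}.
\end{equation}
Here $1/\kappa$ is the time scale of kernel learning, and $\tau_*$ is the typical value of $b_i$. Their ratio is
\begin{equation}\label{eq:gamma}
\gamma=\kappa\tau_*=\frac{\nu}{\nu-2}\Big(\frac{n\nu}2\Big)^{\frac{\nu-2}2}\frac{H\sigma^\nu}{(\log H)^{(\nu-2)/2}} .
\end{equation}

\paragraph{Solution.}
Set $\gamma_i=\kappa b_i$ and
\begin{equation}\label{eq:curve}
\cL_\delta(t)=\frac{1+\delta}2\,e^{-2(1-\delta)\kappa t}\Big[Hp^\nu\sigma^{2\nu}+\sum_{i=1}^p\lambda_i^2\,\mathbf 1\big\{\lambda_i(1-e^{-\kappa t})<(1+\delta)\gamma_i\big\}\Big].
\end{equation}
The limiting loss curve is $\cL_0$, and $\delta$ expresses the accuracy.

\begin{theorem}\label{th:asym}
There is $c=c(\nu)>0$ such that the following holds in ASYM for $p\le H^c$, any $\sigma>0$, any $\lambda_i\in[0,1]$ and any fixed $\delta\in(0,1)$.
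\begin{enumerate}
\item The $\gamma_i$ are i.i.d., $\gamma_i/\gamma\to1$ in probability, and whp $\max_i\gamma_i\le(1+\delta)\gamma$.
\item Whp, simultaneously for all $t\ge0$,
\[
\cL_{-\delta}(t)-H^{-c}\le L(t)\le \cL_\delta(t)+H^{-c}.
\]
\item If $H\sigma^\nu\ge H^{-c}$, then whp the weights converge and $L(t)\to0$ as $t\to\infty$. If also $H\sigma^\nu\le H^c$, then whp there are numbers $\tilde\gamma_i=(1+o(1))\gamma_i$ and a set $W$ of exactly $\#\{i:\lambda_i>\tilde\gamma_i\}$ atoms such that
\[
\Big\|\sum_{k\in W}A(u_k(\infty))-\sum_i(\lambda_i-\tilde\gamma_i)_+\,e_i^{\otimes\nu}\Big\|\le H^{-c},
\]
while every atom outside $W$ has norm at most $H^{-c}$ at all times.
\end{enumerate}
\end{theorem}

\paragraph{The mechanism.}
Let $r_i$ be the unfitted part of $\lambda_i$. All cells of row $i$ approximately follow $z'=\nabla P(z)$ in the common time $\tau_i=\int r_i\,dt$. Since $\tau_*\ll\sigma^{2-\nu}$, typical cells hardly move while $\tau_i\le b_i$. Together they act as the kernel $\kappa I$, so $r_i\approx\lambda_ie^{-\kappa t}$ and they fit the amplitude $\kappa\tau_i$. If $\tau_i$ reaches $b_i$, the winner grows to macroscopic size and takes the remaining amplitude $\lambda_i-\gamma_i$. This stops $\tau_i$ before any other cell of the row can blow up. Most of the proof is spent showing that the off-diagonal residual, which couples all atoms, does not disturb this picture through as many as $p$ such events.

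\section{The transition from lazy to rich learning}\label{sec:transition}

For the identity target, all but $o(p)$ rows have $\gamma_i\approx\gamma$, so Theorem \ref{th:asym} gives the following.

\begin{corollary}\label{cor:id}
Consider the identity target and $p\le H^c$. If $\gamma\to\gamma_0\in(0,\infty]$, then for each $x\ge0$ with $1-e^{-x}\ne\gamma_0$,
\[
L(x/\kappa)/L(0)\to e^{-2x}\,\mathbf 1\{1-e^{-x}<\gamma_0\}\quad\text{in probability.}
\]
If $\gamma\to0$, then $L(x\tau_*)/L(0)\to\mathbf 1\{x<1\}$ in probability for each $x\ne1$.
\end{corollary}

The phase boundary is therefore $\gamma=1$. For $\gamma<1$ the loss follows the kernel curve until $t_*=-\kappa^{-1}\log(1-\gamma)$ and then loses the remaining fraction $(1-\gamma)^2$ at once.

Table \ref{tab} compares this with the formal classification. The boundary lies at $H\sigma^\nu\asymp(\log H)^{(\nu-2)/2}$, inside the range $H\sigma^\nu\to\infty$ that \cite{ygg1} assigns to the NTK. On their mean-field edge $H\sigma^\nu\asymp1$, learning is completed at the time $\tau_*$, a vanishing fraction of the formal time unit $\sigma^{2-\nu}$.

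\begin{table}[h]
\centering
\caption{Overparameterized ASYM regimes for the identity target.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Scaling & Faces in \cite{ygg1} & Formal interpretation & Actual $L(t)/L(0)$\\ \hline\hline
$\gamma\to\gamma_0\in(1,\infty]$ & B, B--C, C & Free evolution, NTK & $e^{-2\kappa t}$\\ \hline
$\gamma\to\gamma_0\in(0,1)$ & C & NTK & $e^{-2\kappa t}\,\mathbf 1\{t<t_*\}$\\ \hline
$\gamma\to0$, $H\sigma^\nu\to\infty$ & C & NTK & $\mathbf 1\{t<\tau_*\}$\\ \hline
$H\sigma^\nu\asymp1$ & C--D & Mean-field & $\mathbf 1\{t<\tau_*\}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Modular addition.}
Over $\mathbb C$, the tensor $\mathbf 1\{x+y=z \bmod p\}$ is diagonal in Fourier bases, with $\nu=3$ and all amplitudes equal to $\sqrt p$ \cite{ygg1,ygg2}. After dividing the weights by $p^{1/6}$ and rescaling time, Corollary \ref{cor:id} applies with
\[
\kappa=3H\sigma^4,\qquad \gamma=\frac{3\sqrt3\,H\sigma^3}{\sqrt{p\log H}},\qquad \tau_*=\frac{\sqrt3}{\sigma\sqrt{p\log H}}
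\]
in the original units. This is the full-table learning curve of a wide complex bilinear network at every initialization scale.

\paragraph{Power-law spectra.}
Let $\lambda_i=i^{-a}$ with $a>1/2$, and put $i(t)=((1-e^{-\kappa t})/\gamma)^{1/a}$. Suppose that $\kappa t=O(1)$ and $1\ll i(t)\ll p$. Then Theorem \ref{th:asym} gives
\[
L(t)=(1+o(1))\,\frac{e^{-2\kappa t}\,i(t)^{1-2a}}{2(2a-1)}
\]
in probability, provided the right side is much larger than $H^{-c}$. The scaling law $t^{-(2a-1)/a}$ thus ends at $t\asymp1/\kappa$, after about $\gamma^{-1/a}$ features have been learned. The kernel fits the rest.

\section{SYM even $\nu\ge4$: gradient descent [\ref{app:sym}]}\label{sec:sym}

In SYM with even $\nu$, the initial model has a nonzero isotropic mean that shrinks all atoms. Put $\chi=(\nu-1)!!\,Hp^{\nu/2-1}$ and
\begin{equation}
s(t)=\big(\sigma^{2-2\nu}+2\nu(\nu-1)\chi t\big)^{-\frac1{2\nu-2}},\qquad L_{\rm free}(t)=\tfrac12(\nu-1)!!\,H^2p^{\nu/2}s(t)^{2\nu}.
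\end{equation}
The function $L_{\rm free}$ is the formal overparameterized solution of \cite{ygg1} for the zero target. Define $t_*$ by
\begin{equation}\label{eq:tstar}
s(t_*)^{-\nu}=\sigma^{-\nu}+\frac{\nu\chi}{(\nu-2)(2\log H)^{\nu/2-1}} .
\end{equation}

\begin{theorem}\label{th:sym}
Consider SYM with even $\nu\ge4$ and the identity target. There is $c=c(\nu)>0$ with the following property. Suppose that $p^{1/c}\le H\le p^{O(1)}$ and $H^{-c}\le\chi\sigma^\nu\le H^{O(1)}$. Then for every fixed $\delta\in(0,1)$, whp,
\[
\Big|\frac{L(t)}{L_{\rm free}(t)+p/2}-1\Big|\le\delta\ \text{ for all }t\le(1-\delta)t_*,\qquad L(t)\le\delta p\ \text{ for all }t\ge(1+\delta)t_* .
\]
\end{theorem}

The range of $\sigma$ includes both the mean-field edge B--E ($\chi\sigma^\nu\asymp1$) and the free vertex B ($\chi\sigma^\nu\to\infty$). Unlike in ASYM, increasing $\sigma$ never makes learning lazy. The model first deflates, and $t_*$ becomes independent of $\sigma$.

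\paragraph{Relation to the Borel sum.}
The ascent solution of \cite{ygg1} for $\nu=4$ is built from the integral $\int_0^\infty e^{4au^2-u}u\,du$, which diverges for descent ($a>0$). For $a\le0$ and a standard normal $x$, this integral equals $\EE[x^2/(1-8ax^2)]$. To see this, write $e^{4au^2}=\EE\cos(\sqrt{-8a}\,xu)$, integrate in $u$, and integrate by parts in $x$. For $a>0$, the pole at $x^2=1/(8a)$ marks the initial weights that have blown up. With $a=\int_0^ts^2$, condition \eqref{eq:tstar} says that this pole has reached $2\log H$, the largest of $H$ squared Gaussians.

\section{The NTK regime at nearly minimal width [\ref{app:ntk}]}\label{sec:ntk}

The formal theory predicts lazy learning in ASYM when $H/p^{\nu-1}\to\infty$ and $H\sigma^\nu\to\infty$. It is conjectured in \cite{ygg1} that every entry of $\Theta(t)/\kappa$ then converges almost surely to the corresponding entry of the identity, at fixed $\kappa t$.

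\begin{theorem}\label{th:ntk}
Consider real ASYM with the identity target. There is $K_0=K_0(\nu)$ such that the following holds if $H/p^{\nu-1}$ and $H\sigma^\nu$ are both at least $(\log H)^{K_0}$. For each fixed $x>0$, with probability $1-O(H^{-2})$, all entries of $\Theta(t)/\kappa-I$ are $o(1)$, uniformly in $t\le x/\kappa$. Moreover,
\[
\sup_{t\ge0}\big|L(t)/L(0)-e^{-2\kappa t}\big|\to0\quad\text{in probability.}
\]
\end{theorem}

By the Borel--Cantelli lemma, the conjecture holds for every power-law scaling in its range. The width is nearly minimal, because $\Theta$ is singular when $\nu H<p^{\nu-1}$. The condition on $\sigma$ cannot be weakened to $H\sigma^\nu\to\infty$. In the third line of Table \ref{tab} the loss does not follow the kernel curve, and Appendix \ref{app:conclusion} shows that the entries of $\Theta/\kappa$ along $e_i^{\otimes\nu}$ diverge.

\section{Discussion}

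\paragraph{What the expansion detects.}
For the identity target, our theorems confirm the formal solutions on the overparameterized free and lazy faces, up to the drop. The drop itself is caused by $p$ cells whose initial size exceeds the typical one by a factor of order $\sqrt{\log H}$. Such cells contribute negligibly to every fixed moment of the initialization. This explains why a coefficient-wise limit of the time expansion does not detect the drop.

\paragraph{Open problems.}
We expect Corollary \ref{cor:id} to hold for $H\ge p^{\nu-1+\delta}$ and Theorem \ref{th:sym} for $H\ge p^{\nu/2+\delta}$. Our proofs lose powers of $p$ because they control the off-diagonal residual in the Frobenius norm. The sharper method of Appendix \ref{app:ntk} needs the flow to be Lipschitz in the initial weights, and this bound is lost when winners grow. The balanced ASYM regime $H\asymp p^{\nu-1}$ and SYM with odd $\nu$ are also outside our results.

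\appendix

\section{Literature survey}\label{app:lit}

\paragraph{Small initialization.}
The closest rigorous work is \cite{ygg2}. It proves that ASYM reduces to greedy matching of activation clocks when $\sigma\to0$ at fixed $p,H$, and afterwards takes $p\to\infty$ with $H\asymp p$. We use its clocks and its picture of one winner per row. Its learning time $\sqrt3/(\sigma\sqrt{p\log p})$ for modular addition is our $\tau_*$ with $\log H$ replaced by $\log p$. That paper covers narrower models than we do, but only at $\gamma=0$.

Incremental learning of tensors was studied earlier in \cite{razin}, where the conservation law that we use appears, and for modified algorithms in \cite{wang,ge}. The paper \cite{wang} also shows that lazy training needs width of order $p^{\nu-1}$. Sharp learning times and the exponent $(2a-1)/a$ were obtained in \cite{ren} for $2$-homogeneous networks with small initialization.

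\paragraph{Wide networks.}
Mean-field theories \cite{cb,mmn,ppp} impose growth conditions that CP atoms of order $\nu\ge3$ do not satisfy. Orthogonal targets at polynomial width are analyzed in \cite{lmz,zhou} for $2$-homogeneous networks with modified dynamics. We take from these works the idea of isolating the sign-symmetric part of the residual.

\paragraph{Between the two extremes.}
The interpolation between kernel and sparse solutions is known for diagonal linear networks with deterministic initialization \cite{wood}, and there it is smooth. In our setting the minimum over $H$ random clocks turns it into a sharp threshold. Lemma \ref{lem:lazy} below is the standard lazy training argument \cite{lazy}. The concentration inequalities that we use can be found in \cite{hdp}.

\section{Proof of Theorem \ref{th:asym}}\label{app:asym}

\paragraph{Conventions.}
These are also used in Appendix \ref{app:sym}. Fix a small $\varepsilon=\varepsilon(\nu)>0$ and put
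\[
c=\varepsilon^3,\qquad M=H^{\sqrt\varepsilon},\qquad\zeta=H^{-1/(4\nu)}.
\]
The letter $K$ denotes constants depending only on $\nu$, while $C$ and $O(\cdot)$ may also depend on $\varepsilon$. We write $X\prec Y$ if $X\le H^{K\varepsilon}Y$ for all large $H$. Thus $C$, $(\log H)^K$ and $p^K$ are all $\prec1$. We take $\varepsilon$ so small that $H^{K\varepsilon}\le M^{1/100}$ and $M^K\le\zeta^{-1/100}$ for the finitely many $K$ that occur. We often use $\|d^jA(u)\|\le K|u|^{\nu-j}$.

\subsection{The flow of one cell}

Let $\Psi_\tau$ be the flow of $z'=\nabla P(z)$, and let $\ell(z)=|z|/\sqrt\nu$.

\begin{lemma}\label{lem:cell}
Along the flow, $|(\ell^{2-\nu})'|\le\nu-2$. For $0\le\tau<b(z)$,
\begin{equation}\label{eq:cell}
\big((\nu-2)(b(z)-\tau)\big)^{-\frac1{\nu-2}}\le\ell(\Psi_\tau z)\le K\Big(|z|+(b(z)-\tau)^{-\frac1{\nu-2}}\Big).
\end{equation}
If $\ell(\Psi_\tau z)/|z|$ exceeds a constant, then $\Psi_\tau z$ is within $K|z|$ of the set $\{y:\prod_my_m\ge0\}$.
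\end{lemma}

\begin{proof}
We have $\ell\ell'=P$ and $|P|\le\ell^\nu$. This gives the first claim and the lower bound. The flow conserves $|z_m|^2-|z_{m'}|^2$ and $\Im\prod_mz_m$, and $P$ is nondecreasing. If $\ell(\Psi_\tau z)\ge K|z|$, the conservation laws give $|P|\ge\ell^\nu/2$, and $P>0$ because $\ell$ has increased. From then on $\ell'\ge\ell^{\nu-1}/2$, which gives the upper bound. The argument of the product is then at most $K|z|^\nu/\ell^\nu$ in absolute value, and rotating one coordinate gives the last claim.
\end{proof}

\subsection{The initialization}

For a Gaussian cell and fixed $x>0$, $\PP(\ell^2\ge xg^2)=H^{-x+o(1)}$. Together with \eqref{eq:cell} at $\tau=0$, this gives $\PP(b_i<(1-\delta)\tau_*)\to0$.

Next, $b(g,\dots,g)=\tau_*$. The function $b$ is homogeneous of degree $2-\nu$, and it is upper semicontinuous by \eqref{eq:cell} and continuity of the flow. Hence, for some $\delta'>0$, we have $b\le(1+\delta)\tau_*$ on the ball of radius $\delta'g$ around $(1-\delta')(g,\dots,g)$. This ball has probability at least $H^{-1+\delta'}$, so whp $\max_ib_i\le(1+\delta)\tau_*$. This proves part 1.

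Call a cell \emph{extreme} if initially $\ell^2>(1-\varepsilon)g^2$. The \emph{bulk} $B$ is the set of atoms with no extreme cell. Put $\bar\tau=(1+\varepsilon/4)\tau_*$. By Lemma \ref{lem:cell}, a non-extreme cell satisfies
\begin{equation}\label{eq:bulkcell}
\ell(\Psi_\tau z)^{\nu-2}\le(4/\varepsilon)\,\ell(z)^{\nu-2}\qquad(|\tau|\le\bar\tau).
\end{equation}
For $\boldsymbol\tau\in[-\bar\tau,\bar\tau]^p$ and $k\in B$, let $v_k(\boldsymbol\tau)$ be the atom with cells $\Psi_{\tau_i}z_{ki}(0)$. Define
\[
D(\tau)=H\,\EE\big[P(\Psi_\tau z_{11}(0));\,1\in B\big].
\]
Then $D(0)=0$. Since $\bar\tau\sigma^{\nu-2}\to0$, dominated convergence and \eqref{eq:bulkcell} give $D'=(1+o(1))\kappa$ uniformly on $[-\bar\tau,\bar\tau]$. Outside this interval we extend $D$ with slope $\kappa$. Put $\tilde\gamma_i=D(b_i)$ and $\mu_i=\lambda_i-\tilde\gamma_i$.

\begin{lemma}\label{lem:init}
Whp the following hold.
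\begin{enumerate}
\item All cells have $\ell\le2g$, no atom has two extreme cells, and $|B^c|\prec1$. Also $2^{2-\nu}\tau_*\le b_i\le(1+\varepsilon/8)\tau_*$. In particular, the winners are distinct atoms of $B^c$.
\item Uniformly in $\boldsymbol\tau$, we have $\|\sum_BA(v_k)-\sum_iD(\tau_i)e_i^{\otimes\nu}\|\prec\sqrt H\sigma^\nu$, and the kernel of the atoms $v_k$ is within $o(\kappa)$ of $\kappa I$ in operator norm.
\item Every non-winning cell of row $i$ has $b\ge b_i+H^{-\varepsilon}\tau_*$. If $\lambda_i\ge H^{-2\varepsilon^2}$, then $|\mu_i|\ge H^{-\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from the tail estimate and part 1 of the theorem.

For item 2, negating two coordinates of a cell commutes with $\Psi$ and preserves the initial law. So does complex conjugation. Hence the off-diagonal entries of the tensor and of the kernel have mean zero, as do the imaginary parts of the diagonal entries. The diagonal means are $D(\tau_i)$ for the tensor and, again by dominated convergence, $(1+o(1))\kappa$ for the kernel. Each entry is a sum of $H$ i.i.d.\ terms depending on at most $2\nu$ of the variables $\tau_i/\tau_*$. These terms and their derivatives are $\prec\sigma^\nu$ for the tensor and $\prec\sigma^{2\nu-2}$ for the kernel. Apply Hoeffding's inequality on a grid of mesh $1/H$ and sum over the entries.

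For item 3, let $G$ be the distribution function of $b(z)$. It is continuous by homogeneity. On $\{|z|\le Kg\}$, a dilation by $1+O(\eta)$ changes the Gaussian density by a factor $1+O(\eta\log H)$. So for $\eta=H^{-2\varepsilon/3}$,
\[
G((1+\eta)x)-G(x)\le K\eta\log H\cdot G(x)+H^{-3}.
\]
The number $G(b_i)$ is the minimum of $H$ uniform variables. Whp, for all $i$, it is at most $H^{-1}\log H$. It also differs by more than $H^{-1-\varepsilon/2}$ from the second smallest of these variables and from the deterministic number $G(D^{-1}(\lambda_i))$. Therefore the second smallest clock and $D^{-1}(\lambda_i)$ both differ from $b_i$ by a factor of at least $1+\eta$. Both claims follow.
\end{proof}

The rest of the proof is deterministic on this event, apart from the evaluation of $L(0)$ in the next subsection.

\subsection{Lazy continuation}

\begin{lemma}\label{lem:lazy}
Suppose that at time $t_0$ the atoms of a set $\mathcal S$ have norms at most $\rho$, where $\rho\ge\sigma$. Suppose also that $\|\Theta_{\mathcal S}-\kappa I\|_{\rm op}=o(\kappa)$ and $(\rho/\sigma)^{3\nu}\|R(t_0)\|=o(H\sigma^\nu)$. Then for all later times $\|\Theta_{\mathcal S}-\kappa I\|_{\rm op}=o(\kappa)$, each atom of $\mathcal S$ moves by $o(\rho)$, and their total tensor changes by at most $K(\rho/\sigma)^{2\nu-2}\|R(t_0)\|$. Moreover, $L\to0$ and all weights converge.
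\end{lemma}

\begin{proof}
While $\Theta_{\mathcal S}\succeq\kappa I/2$ and the norms are at most $2\rho$, the residual decays at rate at least $\kappa/2$. Each atom of $\mathcal S$ then moves by at most $K\rho^{\nu-1}\|R(t_0)\|/\kappa=o(\rho)$. Multiplying this by $KH\rho^{2\nu-3}$ bounds the change of $\Theta_{\mathcal S}$ by $o(\kappa)$, so both conditions persist. Multiplying it by $KH\rho^{\nu-1}$ bounds the change of the tensor. Exponential decay of $L$ implies that the path has finite length.
\end{proof}

A second moment computation gives $2L(0)=(1+o(1))(Hp^\nu\sigma^{2\nu}+\sum_i\lambda_i^2)$ whp. Suppose that $H\sigma^\nu\ge H^\varepsilon$. The lemma then applies at $t_0=0$ to all atoms, with $\rho=K\sqrt p\,g$, so $L(t)=L(0)e^{-2(1+o(1))\kappa t}$. Since $\min_i\gamma_i\to\infty$, the theorem follows in this case.

\subsection{The main estimate}

From now on $H\sigma^\nu\le H^\varepsilon$, so that $M^K(\sigma+\sqrt H\sigma^\nu)\le\zeta^3$. Write
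\[
R=\Xi-\sum_ir_ie_i^{\otimes\nu},\qquad r_i=\lambda_i-\Re f_{i\dots i},\qquad\tau_i(t)=\int_0^tr_i .
\]
Thus $\Xi$ is the projection of $f$ onto the orthogonal complement of the real diagonal tensors. We have $2L=\sum_ir_i^2+\|\Xi\|^2$ and
\begin{equation}\label{eq:z}
\dot z_{ki}=r_i\nabla P(z_{ki})+\varphi_{ki},\qquad|\varphi_{ki}|\le K\|\Xi\|\,|u_k|^{\nu-1}.
\end{equation}

Let $\ell_i$ be the value of $\ell$ at the winning cell of row $i$, and let $t_i$ be the first time at which $\ell_i=M\sigma$. From $t_i$ on, we call the row and its winner \emph{active}. Let $\mathcal M_i$ be the closed set of atoms that vanish outside row $i$ and whose $i$th cell has a real nonnegative product. For an active winner $u$, let $w_i$ be $u$ minus a nearest point of $\mathcal M_i$. Define
\[
\cE=\sum_{k\in B}|u_k-v_k(\boldsymbol\tau(t))|^2+\sum_{i\text{ active}}|w_i|^2,\qquad \bar t=\min\big(H^{\varepsilon^2}\tau_*,\ (\log H)^2/\kappa\big).
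\]
We claim that on $[0,\bar t\,]$:
\begin{itemize}
\item[(A1)] $\cE(t)+\int_0^t\|\Xi\|^2\le M^{1/2}\sigma^2$;
\item[(A2)] $-\tau_*\le\tau_i\le b_i+\frac12H^{-\varepsilon}\tau_*$ for all $i$;
\item[(A3)] inactive atoms have norm at most $2\sqrt\nu M\sigma$, and active winners have $\ell_i\le2$.
\end{itemize}
These hold near $t=0$. We assume them up to some time and improve each of them strictly. All the quantities are continuous except $\cE$, whose jumps at the times $t_i$ will be shown to be $\prec\sigma^2$. The claim then follows by continuation.

\paragraph{Step 1: the diagonal residuals.}
By (A1) and (A3),
\begin{equation}\label{eq:noise}
\int\|\Xi\|\le\zeta^2\tau_*,\qquad\int\sum_k|\varphi_{ki}|^2\le KM^{1/2}\sigma^2\big(H(M\sigma)^{2\nu-2}+p\big)\le\zeta^4 .
\end{equation}
Let $\Theta_i=\sum_k|\nabla P(z_{ki})|^2$, the diagonal entry of $\Theta$ along $e_i^{\otimes\nu}$. Then
\[
|\dot r_i+\Theta_ir_i|\le\Big(\Theta_i\sum_k|\varphi_{ki}|^2\Big)^{1/2}.
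\]
Apply Duhamel's formula and the Cauchy--Schwarz inequality, using $\int_0^t\Theta_i(t')\exp(-2\int_{t'}^t\Theta_i)\,dt'\le\frac12$ and $|r_i(0)-\lambda_i|\le\zeta^2$. This gives
\begin{equation}\label{eq:r}
|r_i-\tilde r_i|\le\zeta,\qquad\tilde r_i(t):=\lambda_i\exp\Big(-\int_0^t\Theta_i\Big).
\end{equation}
So $r_i\ge-\zeta$ and $\tau_i\ge-\zeta\bar t$, which improves the lower bound in (A2). Since $\tilde r_i$ is nonincreasing, (A2) gives $\tilde r_i(t)\le\min(1,3\tau_*/t)$. Hence
\begin{equation}\label{eq:maxr}
\int\max_i|r_i|\le K\tau_*(1+\varepsilon^2\log H).
\end{equation}

\paragraph{Step 2: inactive atoms.}
Let $z$ be a cell of an inactive atom in row $i$. Put $y=\Psi_{\tau_i(t)}z(0)$, so that $\dot y=r_i\nabla P(y)$. While $|z-y|\le\sigma$, we have $|y|\le KM\sigma$ by (A3), and so $b(z(0))-\tau_i\ge(KM\sigma)^{2-\nu}$. By $|r_i|\le r_i+2\zeta$ and \eqref{eq:cell},
\[
\int|r_i|(|y|+\sigma)^{\nu-2}dt\le\int_0^{\tau_i}(|\Psi_\tau z(0)|+\sigma)^{\nu-2}d\tau+o(1)\le K\log M .
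\]
Gronwall's inequality, \eqref{eq:z} and \eqref{eq:noise} then give
\begin{equation}\label{eq:track}
|z-y|\le M^K\sigma^{\nu-1}\zeta^2\tau_*\le\zeta\sigma .
\end{equation}
Thus \eqref{eq:track} holds as long as the atom is inactive.

By Lemma \ref{lem:init}(3), (A2) and Lemma \ref{lem:cell}, all non-winning cells of inactive atoms are $\prec\sigma$. This improves the first part of (A3). For the winning cell, Lemma \ref{lem:cell} gives $\tau_i<b_i$ up to time $t_i$, and
\begin{equation}\label{eq:entry}
0<b_i-\tau_i(t_i)\le K(M\sigma)^{2-\nu},\qquad|w_i(t_i)|\prec\sigma .
\end{equation}

The tensor of the bulk differs from $\sum_BA(v_k)$ by $\prec\sqrt H\sigma^{\nu-1}\cE^{1/2}$. The inactive atoms of $B^c$ contribute $\prec(M\sigma)^\nu$. Therefore
\begin{equation}\label{eq:inactive}
\Big\|\sum_{k\text{ inactive}}A(u_k)-\sum_iD(\tau_i)e_i^{\otimes\nu}\Big\|\le M\sqrt H\sigma^\nu .
\end{equation}
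The tensor of an active winner with winning cell $z$ is within $K|w_i|\le M\sigma$ of $P(z)e_i^{\otimes\nu}$. Hence
\begin{equation}\label{eq:pointwise}
\|\Xi\|\le\zeta,\qquad r_i=\lambda_i-D(\tau_i)-P(z)\mathbf 1\{i\text{ active}\}+O(\zeta).
\end{equation}

\paragraph{Step 3: active winners.}
GF conserves $|u_k^{(m)}|^2-|u_k^{(m')}|^2$. So the winning cell satisfies $|z_m|^2=\ell_i^2+O(M^{1/2}\sigma^2)$ by (A1). While $\ell_i\ge M\sigma/2$, the argument of $\prod_mz_m$ is $O(|w_i|/\ell_i)$. Consequently $P(z)=(1+O(M^{-1}))\ell_i^\nu$, and
\begin{equation}\label{eq:ell}
\dot\ell_i=\big((1+O(M^{-1}))\tilde r_i+O(\zeta)\big)\ell_i^{\nu-1}.
\end{equation}
Integrate this equation for $\ell_i^{2-\nu}$, using $\tilde r_i\ge0$ and $\zeta\bar t=o((M\sigma)^{2-\nu})$. We find that $\ell_i$ stays above $M\sigma/2$ and that $\int_{t_i}^t\tilde r_i\le K(M\sigma)^{2-\nu}$. With \eqref{eq:entry}, this gives $|\tau_i-b_i|\le K(M\sigma)^{2-\nu}$, which improves (A2). Now \eqref{eq:pointwise} becomes
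\begin{equation}\label{eq:mu}
r_i=\mu_i-\ell_i^\nu+O(M^{-1/2}).
\end{equation}
Since $r_i\ge-\zeta$, we get $\ell_i\le1+o(1)$, which improves (A3). We also get $\mu_i\ge-O(M^{-1/2})$.

An active row has $(\lambda_i+\zeta)\bar t\ge b_i/2$, so $\lambda_i\ge H^{-2\varepsilon^2}$. Lemma \ref{lem:init}(3) therefore yields $\mu_i\ge H^{-\varepsilon}$. By \eqref{eq:ell} and \eqref{eq:mu}, we have $r_i>0$ and $\dot\ell_i\ge\mu_i\ell_i^{\nu-1}/3$ whenever $\ell_i^\nu\le\mu_i/2$. Call the winner \emph{growing} until $\ell_i^\nu=\mu_i/2$, and \emph{settled} afterwards. A settled winner always has $\ell_i^\nu\ge\mu_i/2$, and
\begin{equation}\label{eq:growing}
\int_{\rm growing}dt\prec(M\sigma)^{2-\nu},\qquad\int_{\rm growing}\ell_i^{2\nu-4}dt\prec\int_0^1\ell^{\nu-3}d\ell\le1 .
\end{equation}

\paragraph{Step 4: the energy estimate.}
Put
\[
N=\sqrt H\sigma^\nu+\sum_{i\text{ growing}}\ell_i^{\nu-2}|w_i|^2,\qquad S=\sum_{i\text{ settled}}|w_i|^2\le\zeta .
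\]
Since $\bar t\prec1/\kappa$, \eqref{eq:growing} gives $\int N^2\prec\sigma^2$.

We first describe the $i$th cell $w_{ii}$ of $w_i$. It is zero in the real case. In the complex case it is normal to $\{\Im\prod_my_m=0\}$ at $y=z-w_{ii}$. So $z_m=y_m(1+\mathrm i\xi_m)$, where the $\xi_m$ are small real numbers of one sign and of comparable size. Expanding the product gives
\begin{equation}\label{eq:phase}
\Big|\Im\prod_mz_m\Big|\ge\frac{\ell_i^{\nu-1}|w_{ii}|}K,\qquad dP(z)w_{ii}=-\Big(\sum_{m\ne m'}\xi_m\xi_{m'}+O(|\xi|^4)\Big)\prod_my_m\in[-K|w_i|^2,0].
\end{equation}

Next we bound $S$. Fix a settled row $i$. Consider the entries of $\Xi$ with exactly one index different from $i$, together with the imaginary part of the entry $(i,\dots,i)$. The winner of row $i$ contributes to them a vector of norm at least $\ell_i^{\nu-1}|w_i|/K$. Another active winner $j$ contributes at most $K\ell_j|w_j|^{\nu-1}\le K\ell_j^{\nu-2}|w_j|^2$. The inactive atoms are covered by \eqref{eq:inactive}. Hence $|w_i|\prec\|\Xi\|+MN+S$. Square this, sum over $i$, and absorb $S^2\le\zeta S$. This gives $S\prec\|\Xi\|^2+M^2N^2$, and so $\int S\le M^3\sigma^2$.

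The derivative of $\frac12|w_i|^2$ equals $\langle w_i,\dot u\rangle$ for almost every $t$. Hence, away from the jumps, $\frac12\dot\cE=J-\langle\Xi,Z\rangle$, where $J$ collects the terms containing the $r_j$, and
\[
Z=\sum_{k\in B}dA(u_k)(u_k-v_k)+\sum_{i\text{ active}}dA(u)w_i .
\]
In the last sum $u$ is the winner of row $i$.

By \eqref{eq:bulkcell} and \eqref{eq:track}, the bulk contributes at most $K(\varepsilon\tau_*)^{-1}\max_j|r_j|\,\cE$ to $J$. The cells of an active winner outside its own row contribute at most $K|w_i|^\nu$. By \eqref{eq:phase}, its winning cell contributes at most $0$ while it is growing and at most $K\zeta|w_i|^2$ afterwards.

Taylor's formula gives $dA(u)e=A(u)-A(u-e)+O((|u|+|e|)^{\nu-2}|e|^2)$. Each tensor $A(u-w_i)$ is real and diagonal. By Lemma \ref{lem:init}(2), the projection of $Z$ off the real diagonal therefore differs from $\Xi$ by $\prec N+S$. Here the bulk remainders and the inactive atoms of $B^c$ are absorbed in $\sqrt H\sigma^\nu$. Altogether,
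\[
\dot\cE+\|\Xi\|^2\le\frac{K}{\varepsilon\tau_*}\max_j|r_j|\,\cE+H^{K\varepsilon}(N^2+\zeta S)+K\sum_{i\text{ growing}}|w_i|^\nu .
\]
By \eqref{eq:growing}, the last sum has integral $\prec M^{\nu/4}\sigma^\nu(M\sigma)^{2-\nu}\le\sigma^2$, since $\nu\ge3$. The middle term has integral $\prec\sigma^2$. The jumps of $\cE$ total $\prec\sigma^2$ by \eqref{eq:entry}, and the Gronwall factor is $\prec1$ by \eqref{eq:maxr}. Thus $\cE+\int\|\Xi\|^2\prec\sigma^2$. This improves (A1) and proves the claim.

\subsection{The loss and the limiting decomposition}\label{app:conclusion}

By Lemma \ref{lem:init}(2) and \eqref{eq:track}, the kernel of the inactive atoms is within $o(\kappa)$ of $\kappa I$ on $[0,\bar t\,]$. The cells of active winners outside their own rows are at most $M\sigma$. Hence $\Theta_i=(1+o(1))\kappa$ before $t_i$, and $\Theta_i\ge(1-o(1))\kappa$ always. For a settled row, $\Theta_i\ge\ell_i^{2\nu-2}\ge H^{-3\varepsilon}\gg\kappa$. By \eqref{eq:r}, for $t\le t_i$,
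\begin{equation}\label{eq:tau}
\tilde r_i=\lambda_ie^{-(1+o(1))\kappa t},\qquad\tau_i=(1+o(1))\lambda_i(1-e^{-\kappa t})/\kappa+o(\tau_*).
\end{equation}

Let $t\le\bar t$. If $\lambda_i(1-e^{-\kappa t})<(1-\delta)\gamma_i$, then \eqref{eq:entry} and \eqref{eq:tau} show that row $i$ is inactive at time $t$. If $\lambda_i(1-e^{-\kappa t})\ge(1+\delta)\gamma_i$, the row was already active at time $t-\delta b_i/2$, since otherwise $\tau_i$ would have exceeded $b_i$. By \eqref{eq:growing}, it has then been settled for a time at least $\delta b_i/4\ge H^{4\varepsilon}$, so $\tilde r_i(t)\le\zeta$. In every case $\tilde r_i\le\lambda_ie^{-(1-o(1))\kappa t}$. Since $2L=\sum_i\tilde r_i^2+O(p\zeta)$ and $Hp^\nu\sigma^{2\nu}\le\zeta$, part 2 follows for $t\le\bar t$, with error $O(p\zeta)$.

At $t=\bar t$ we have $\tilde r_i\le3H^{-\varepsilon^2}$ for either value of the minimum defining $\bar t$. So both $L(\bar t)$ and $\cL_{-\delta}(\bar t)$ are below $H^{-c}$. Both functions are nonincreasing, which gives part 2 for $t>\bar t$.

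Finally, let $H\sigma^\nu\ge H^{-c}$. Then $\bar t=(\log H)^2/\kappa$, and $\|R(\bar t)\|\le\zeta^{1/2}$. Let $W$ be the set of winners active at $\bar t$. Their rows have $\mu_i>0$. Any other row has $\mu_i\le\lambda_i-D(\tau_i)=O(\zeta^{1/2})$. Hence $\mu_i<0$ for such a row, either by Lemma \ref{lem:init}(3) or because $\lambda_i<H^{-2\varepsilon^2}<\tilde\gamma_i$. By \eqref{eq:mu}, the tensor of $W$ at time $\bar t$ is within $M^{-1/3}$ of $\sum_i(\mu_i)_+e_i^{\otimes\nu}$.

Apply Lemma \ref{lem:lazy} at $\bar t$, with $\mathcal S=W^c$ and $\rho=2\sqrt\nu M\sigma$. Afterwards both $f$ and the tensor of $\mathcal S$ change by at most $\zeta^{1/3}$, and the atoms of $\mathcal S$ have norm at most $2\rho$. This proves part 3. \qed

\section{Proof of Theorem \ref{th:sym}}\label{app:sym}

\subsection{Notation and initialization}

We rescale time by $\nu$, so that $\dot u_k=-R(\cdot,u_k,\dots,u_k)$ and $\dot s=-\omega s$ with $\omega=\chi s^{2\nu-2}$. In this appendix $q=\nu/2-1$ and $g=\sqrt{2\log H}$. Define
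\[
\vartheta(t)=\int_0^ts^{\nu-2}=\frac{s^{-\nu}-\sigma^{-\nu}}{\nu\chi},\qquad\vartheta_*=\vartheta(t_*)=\frac{g^{2-\nu}}{\nu-2}.
\]
Since $\frac12\le t\dot\vartheta/\vartheta\le1$, it suffices to prove the theorem with the times $(1\pm\delta)t_*$ replaced by those at which $\vartheta=(1\pm\delta)\vartheta_*$.

Define $t_0$ and $\bar t$ by $\vartheta(t_0)=2^{-\nu}\vartheta_*$ and $\vartheta(\bar t)=(1+\varepsilon/4)\vartheta_*$, and let $s_0=s(t_0)$. The assumptions give
\begin{equation}\label{eq:omega}
\omega\vartheta\le\dot\vartheta,\qquad\int_0^{\bar t}\omega=O(\log H),
\end{equation}
and, on $[t_0,\bar t\,]$,
\begin{equation}\label{eq:late}
s_0/3\le s\le s_0,\qquad\bar t-t_0\le K(gs_0)^{2-\nu},\qquad1\prec Hs^\nu\le Kg^{\nu-2}p^{-q}=o(1).
\end{equation}

Put $X_k=u_k/s$ and $x_k=X_k(0)$. An entry is \emph{extreme} if $x_{kj}^2>(1-\varepsilon)g^2$, and $B$ is the set of atoms with no extreme entry. Write $\avg_j=p^{-1}\sum_j$ and $\avg_l=H^{-1}\sum_{l\in B}$. Since $\log H=O(\log p)$, Gaussian tail bounds show that whp:
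\begin{itemize}
\item All $|x_{kj}|\le2g$, and $|B^c|\prec1$. Each atom of $B^c$ has one extreme entry, and its other entries are at most $K\sqrt\varepsilon\,g$.
\item All the averages $\avg_jx_{kj}^2$ and $\avg_lx_{lj}^2$ equal $1+O(p^{-1/3})$. The corresponding averages of $x^{4\nu}$ are $O(1)$.
\item The $p\times p$ matrix $\avg_l(x_{lj}^2-1)(x_{lj'}^2-1)$ has norm $O(1)$.
\item For any $\nu/2$ rows, at least $H/K$ bulk atoms have $1\le|x_{lj}|\le2$ in all of them.
\end{itemize}
These properties depend only on the magnitudes $|x_{kj}|$. We condition on the magnitudes, and the signs remain independent and uniform. For $k\in B^c$, let $a_k$ be the absolute value of the extreme entry of $u_k$, and let $w_k$ be the vector of its other entries.

Let $\Pi$ keep the tensor entries in which every index occurs an even number of times. Put $f^B=\sum_BA(u_k)$. Put $r_i=1$ for $t<t_0$, and $r_i=1-\sum_{k\notin B}u_{ki}^\nu$ for $t\ge t_0$. Define $\Xi$ by
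\[
R=\Pi f^B-\sum_ir_ie_i^{\otimes\nu}+\Xi .
\]
Then
\begin{equation}\label{eq:u}
\dot u_{kj}=r_ju_{kj}^{\nu-1}-G_j(u_k)u_{kj}+\varphi_{kj},\qquad|\varphi_k|\le\|\Xi\|\,|u_k|^{\nu-1},
\end{equation}
where $G_j(u)u_j=\Pi f^B(e_j,u,\dots,u)$. Each $G_j$ is a polynomial in the squares $u_i^2$ with nonnegative coefficients.

The form $\Pi f^B(u,\dots,u)$ is the average of $\sum_{l\in B}(\sum_j\pm u_{lj}u_j)^\nu$ over independent signs. Replacing the signs by standard Gaussians changes only the monomials containing a fourth or higher power. There are $O(p^{q-1})$ such monomials containing a given index, and $O(p^{q-2})$ containing two given indices. So, if all entries of $Y$ and of the $X_l$ with $l\in B$ are $O(g^3)$, then
\begin{equation}\label{eq:h}
G_j(sY)=\omega\big(h_j(Y)+O(p^{-1/2})\big),\quad h_j(Y)=\avg_lX_{lj}^2Q(X_l,Y)^q,\quad Q(X,Y)=\avg_jX_j^2Y_j^2 .
\end{equation}
By the same count, the Jacobians of the maps $Y\mapsto(Y_jG_j(sY))_j$ and $Y\mapsto(\omega Y_jh_j(Y))_j$ differ by $O(\omega p^{-1/2})$ in operator norm. The second Jacobian is $\omega\operatorname{diag}(h_j)$ plus a positive semidefinite matrix.

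\subsection{The main estimate}

For $k\in B$, let $sY_k$ solve \eqref{eq:u} without the term $\varphi$, with $Y_k(0)=x_k$ and with the true coefficients $r_j$ and $G_j$. Define
\[
\cE=\sum_B|X_k-Y_k|^2+\mathbf 1_{t\ge t_0}\sum_{B^c}\frac{|w_k|^2}{s^2},\qquad N=\mathbf 1_{t\ge t_0}\sum_{B^c}|u_k|^{\nu-2}|w_k|^2 .
\]
Call an atom \emph{tame} as long as its non-extreme entries satisfy $|X_{kj}|\le(1+|x_{kj}|)/\varepsilon$ and its extreme entry, if any, satisfies $|X_{kj}|\le g^3$. We claim that on $[0,\bar t\,]$:
\begin{itemize}
\item[(S1)] $\cE(t)+\int_0^ts^{-2}\big(\|\Xi\|^2+Hs^\nu N\big)\le M^{1/2}$;
\item[(S2)] all bulk atoms are tame, and $\int_0^t\omega\Delta\le1$, where $\Delta=\max_{k\in B,\,j}|h_j(X_k)-1|$;
\item[(S3)] $r_i\ge-1$ for all $i$.
\end{itemize}
As before, we assume these up to some time and improve them. For an atom with $|u_k|\le KMs$, the Cauchy--Schwarz inequality, (S1) and \eqref{eq:omega} give
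\begin{equation}\label{eq:symnoise}
\int\frac{|\varphi_k|}s\le M^K\Big(\int s^{2\nu-2}\Big)^{1/2}\le H^{-1/3}.
\end{equation}
A tame atom satisfies
\begin{equation}\label{eq:X}
\dot X_{kj}=\dot\vartheta\,r_jX_{kj}^{\nu-1}-\omega\big(h_j(X_k)-1+O(p^{-1/2})\big)X_{kj}+\varphi_{kj}/s .
\end{equation}

\paragraph{Step 1: the bulk stays isotropic.}
Put $e=X-x$ and $\|e\|^2=\avg_l\avg_je_{lj}^2$. Put also $\alpha_k=\avg_jX_{kj}^2$ and $\beta_j=\avg_lX_{lj}^2$. For a tame atom $k$,
\[
Q(X_l,X_k)-\alpha_k=\avg_jX_{kj}^2(x_{lj}^2-1)+\avg_jX_{kj}^2(X_{lj}+x_{lj})e_{lj}.
\]
In root mean square over $l$, the first term is $O(p^{-1/2})$ by the matrix bound above. The second is $O(\|e\|)$ by the moment bounds. Since $Q=O(1)$,
\begin{equation}\label{eq:hab}
h_j(X_k)=\beta_j\alpha_k^q+O(\|e\|+p^{-1/2}).
\end{equation}
In particular, the initial values $h^0_{lj}$ of $h_{lj}:=h_j(X_l)$ equal $1+O(p^{-1/3})$.

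The function $\phi_X(Y)=\nu^{-1}\avg_lQ(X_l,Y)^{q+1}$ is convex in the variables $Y_j^2$, with partial derivatives $h_j(Y)/(2p)$. Hence
\[
\phi_X(x_l)-\phi_X(X_l)\ge\avg_jh_{lj}\big(\tfrac12e_{lj}^2-X_{lj}e_{lj}\big),\qquad
\phi_x(X_l)-\phi_x(x_l)\ge\avg_jh^0_{lj}\big(\tfrac12e_{lj}^2+x_{lj}e_{lj}\big).
\]
The sum of the left sides has nonpositive average over $l$, because $Q^{q+1}$ is a positive semidefinite kernel. Averaging over $l$ and $j$, we obtain
\[
\avg\,(hX-h^0x)e\ge\tfrac12\avg\,(h+h^0)e^2 .
\]
Insert this into \eqref{eq:X}. Apart from the noise, which is covered by \eqref{eq:symnoise},
\[
\frac d{dt}\|e\|\le\omega(\Delta+Cp^{-1/3})\|e\|+C(\omega p^{-1/3}+\dot\vartheta).
\]
So $\|e\|\le C\eta$, where $\eta(t)=\vartheta(t)+p^{-1/4}$ is increasing and $o(1)$.

It follows that $\avg_lX_{lj}^2\alpha_l^q=\beta_j+O(\eta)$. By \eqref{eq:X} and \eqref{eq:hab}, again apart from the noise,
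\[
\dot\beta_j=-2\omega\beta_j(\beta_j-1)+O(\omega\eta+\dot\vartheta).
\]
Hence $|\beta_j-1|\le C\eta$. In the same way, every tame atom satisfies $\dot\alpha_k=-2\omega\alpha_k(\alpha_k^q-1)+O(\omega\eta+\dot\vartheta)$, and so $|\alpha_k-1|\le C\eta$. By \eqref{eq:omega}, we conclude that for every tame atom
\begin{equation}\label{eq:iso}
|h_j(X_k)-1|\le C\eta,\qquad\int_0^{\bar t}\omega\eta=o(1).
\end{equation}

\paragraph{Step 2: individual entries.}
Since $r_j\le1$, equations \eqref{eq:symnoise}, \eqref{eq:X} and \eqref{eq:iso} give, for a tame atom,
\begin{equation}\label{eq:upper}
|X_{kj}|^{2-\nu}\ge(1-o(1))(1+|x_{kj}|)^{2-\nu}-(1+o(1))(\nu-2)\vartheta .
\end{equation}
So non-extreme entries stay below $K\varepsilon^{-1/2}(1+|x_{kj}|)$. Together with \eqref{eq:iso}, this improves (S2). It also shows that all atoms are tame on $[0,t_0]$.

Bulk entries with $|x_{lj}|\le2$ change by $o(1)$. So every entry of $f^B$ kept by $\Pi$ is of order $Hs^\nu$, and for all $u$,
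\begin{equation}\label{eq:G}
C^{-1}Hs^\nu|u|^{\nu-2}\le G_j(u)\le CHs^\nu|u|^{\nu-2}.
\end{equation}

Call $k\in B^c$ \emph{large} from the first time $t\ge t_0$ at which $a_k=Ms_0$. Before that time, each entry $w$ of $w_k$ satisfies $|w|'\le|w|^{\nu-1}+|\varphi_k|$, and at $t_0$ it is at most $K\sqrt\varepsilon\,gs_0$. By \eqref{eq:late}, it at most doubles, up to the noise. So an atom that is not large satisfies, for $t\ge t_0$,
\begin{equation}\label{eq:tail}
|w_k|_\infty\le gs_0,\qquad|w_k|^2\le Kps_0^2 .
\end{equation}

\paragraph{Step 3: the part of the bulk that depends on signs.}
Consider the vector field that drives $Y_k$. By \eqref{eq:iso} and the remark after \eqref{eq:h}, its Jacobian within distance $1/p$ of $X_k$ is at most $\Lambda I$, where
\[
\Lambda=C(\omega\eta+g^{\nu-2}\dot\vartheta),\qquad\int\Lambda\le C.
\]
By \eqref{eq:symnoise}, $|X_k-Y_k|\le CH^{-1/3}$. We claim that whp, at all times up to which (S1)--(S3) hold,
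\begin{equation}\label{eq:odd}
\Big\|(I-\Pi)\sum_BA(Y_k)\Big\|\prec\sqrt H .
\end{equation}

The field depends on the initial signs, so we need a uniform bound. Let $\mathcal Y$ be the set of arrays $(|Y_{kj}(t)|)$ obtained from all choices of signs and all times up to which (S1)--(S3) hold for that choice. This set depends only on the magnitudes. Steps 1 and 2 apply to each of its elements.

Use the time variable $\int(\omega+\dot\vartheta)$, whose range has length $O(\log H)$. In this variable the field is a polynomial with at most $p^K$ coefficients, each of size $O(1)$. Their primitives are Lipschitz functions. They can therefore be covered by $\exp(H^{K\varepsilon}/\rho)$ balls of radius $\rho\le1$ in the uniform norm.

Suppose that the primitives of two fields differ by at most $2\rho$, where $\rho\le H^{-K\varepsilon}$. Let $Y$ and $Y'$ be their solutions from the same $x_k$. Let $\Gamma(t,\cdot)$ be the primitive of the difference of the fields, and put $\xi=Y-Y'-\Gamma(t,Y')$. Then $|\Gamma(t,Y')|\prec\rho$. The derivative of $\xi$ is the difference of the values of the first field at $Y$ and $Y'$, plus a term $\prec\rho$. The Jacobian bound gives $|\xi|\prec\rho$, and so $|Y-Y'|\prec\rho$.

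The fields commute with sign changes, so $|Y_{kj}|$ depends only on the field and the magnitudes. After discretizing time as well, we see that $\mathcal Y$ has $\rho$-entropy $\prec1/\rho$ in the uniform norm, for all $\rho\le1$. An entry of the tensor in \eqref{eq:odd} is a sum over $k$ of independent uniform signs multiplied by products of the $|Y_{kj}|$. Since $\int_0^1\rho^{-1/2}d\rho<\infty$, Dudley's inequality bounds the expectation of its supremum over $\mathcal Y$ by $\prec\sqrt H$. Markov's inequality gives \eqref{eq:odd}.

By (S1), it follows that $\|(I-\Pi)f^B\|\le M\sqrt Hs^\nu$. For $t\ge t_0$, we have $|u_k|\le2$ by (S1) and (S3), and $s\le H^{-1/\nu}$. Hence
\begin{equation}\label{eq:Xi}
\|\Xi\|\le2M\sqrt Hs^\nu\quad(t<t_0),\qquad\|\Xi\|+N\le\zeta\quad(t\ge t_0).
\end{equation}

\paragraph{Step 4: large atoms stay large.}
Let $t\ge t_0$. Put $\varrho_i=1-f_{i\dots i}\le r_i$ and $G_i'(u)=G_i(u)-f^B_{i\dots i}u_i^{\nu-2}\ge0$. Then \eqref{eq:u} reads
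\begin{equation}\label{eq:varrho}
\dot u_{ki}=\varrho_iu_{ki}^{\nu-1}-G_i'(u_k)u_{ki}+\varphi_{ki}.
\end{equation}
With $\Theta_i=\nu\sum_ku_{ki}^{2\nu-2}$, we get $\dot\varrho_i\ge-\Theta_i\varrho_i-(\nu\Theta_i\sum_k\varphi_{ki}^2)^{1/2}$. Also $\varrho_i(t_0)>0$, and $\int_{t_0}^t\sum_k\varphi_{ki}^2\le\zeta^4$ as in \eqref{eq:noise}. The argument for \eqref{eq:r} gives $\varrho_i\ge-\zeta$. This improves (S3).

Consider a large atom, and drop the index $k$. While $a\ge Ms_0/2$, we have $|w|\le a$ and $G_i'\le CHs^\nu a^{\nu-4}|w|^2$. By \eqref{eq:varrho},
\[
\frac d{dt}a^{2-\nu}\le C\big(\zeta+Hs^\nu N(Ms_0)^{-\nu}\big).
\]
By (S1), the right side has integral at most $C(\zeta+M^{1/2-\nu})s_0^{2-\nu}=o((Ms_0)^{2-\nu})$. So $a$ stays above $Ms_0/2$.

\paragraph{Step 5: the energy estimate.}
For $t\ge t_0$ and $k\in B^c$, \eqref{eq:u} and \eqref{eq:G} give
\[
\frac12\frac d{dt}|w_k|^2\le\sum_jw_{kj}^\nu-C^{-1}Hs^\nu|u_k|^{\nu-2}|w_k|^2-\frac1\nu\langle\Xi,dA(u_k)w_k\rangle .
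\]
If the atom is large, then $|w_k|\le2M^{-3/4}|u_k|$. Since $1\prec Hs^\nu$, half of the second term then absorbs the first. Otherwise the first term is at most $(gs_0)^{\nu-2}|w_k|^2$ by \eqref{eq:tail}. Combining this with the Jacobian bound for the bulk, we get
\[
\tfrac12\dot\cE\le\Lambda'\cE-s^{-2}\big(C^{-1}Hs^\nu N+\nu^{-1}\langle\Xi,Z\rangle\big),\qquad\int\Lambda'\le C,
\]
where
\[
Z=\sum_BdA(u_k)(u_k-sY_k)+\mathbf 1_{t\ge t_0}\sum_{B^c}dA(u_k)w_k .
\]
Taylor's formula and \eqref{eq:odd} give $\|(I-\Pi)(Z-\Xi)\|\prec\sqrt Hs^\nu+N$. For $t<t_0$, we have $\|\Pi\Xi\|\prec s^\nu$ and $\|Z\|\le M\sqrt Hs^\nu$. For $t\ge t_0$, the tensor $\Pi\Xi$ consists of off-diagonal entries that are at least quadratic in the $w_k$. So $\|\Pi\Xi\|\le KN$, while $\|Z\|\le\zeta$. In both cases
\[
\langle\Xi,Z\rangle\ge\tfrac12\|\Xi\|^2-H^{K\varepsilon}(Hs^{2\nu}+\zeta N).
\]
The term with $\zeta N$ is absorbed by $Hs^\nu N$. Moreover $\int Hs^{2\nu-2}\le\int\omega\prec1$, and the jump of $\cE$ at $t_0$ is $\prec1$. By Gronwall's inequality, the left side of (S1) is $\prec1$. This proves the claim.

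\subsection{The loss}

By \eqref{eq:h} and \eqref{eq:iso},
\[
\|\Pi f^B\|^2=\sum_{k\in B}\sum_jG_j(u_k)u_{kj}^2=(1+o(1))\,\omega Hps^2=(2+o(1))L_{\rm free}.
\]
The inner product of $\Pi f^B$ with $\sum_ir_ie_i^{\otimes\nu}$ is $O(pHs^\nu)=o(\sqrt p\,\|\Pi f^B\|)$. With \eqref{eq:Xi}, this gives
\begin{equation}\label{eq:symloss}
L=(1+o(1))L_{\rm free}+\tfrac12\sum_ir_i^2+o(p)\quad\text{on }[0,\bar t\,].
\end{equation}
For $t\ge t_0$, \eqref{eq:late} gives $L_{\rm free}=O(g^{2\nu-4}p^{2-\nu/2})=o(p)$.

Fix a small $\theta>0$ with $\sqrt\theta\le\varepsilon/4$. Whp every row contains an entry with $x_{ki}^2\ge(1-\theta)g^2$. Whp all but $o(p)$ rows are also \emph{typical}, meaning that $\max_kx_{ki}^2\le(1+\theta)g^2$. By \eqref{eq:upper}, the extreme entries of a typical row remain $O_\theta(gs)$ while $\vartheta\le(1-\nu\theta)\vartheta_*$. So $r_i=1-o(1)$ for these rows and times, and \eqref{eq:symloss} gives the first assertion of the theorem.

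For the second assertion, fix a row $i$ and an atom with $x_{ki}^2\ge(1-\theta)g^2$. While this atom is tame, integrating \eqref{eq:X} with $r_i\ge-\zeta$ gives $\int r_i\,d\vartheta\le(1+\nu\theta)\vartheta_*$.

Suppose that it ceases to be tame. This happens after $t_0$, with $a=g^3s$. Whenever $a\le g^3s_0$, \eqref{eq:G} and \eqref{eq:tail} give $G_i'\le C\omega$. Since $\int_{t_0}^{\bar t}\omega\le\log3$, equation \eqref{eq:varrho} shows that $a\ge g^3s_0/C$ from then on. In this range $G_i=o(a^{\nu-2})$ by \eqref{eq:late}, \eqref{eq:G} and \eqref{eq:tail}, where we use $|w|\le a$ if the atom is large. Also $|\varphi_k|=o(a^{\nu-1})$ by \eqref{eq:Xi}. So $\dot a=(r_i+o(1))a^{\nu-1}$, and the remaining time adds only $o(\vartheta_*)$ to $\int r_i\,d\vartheta$.

For a typical row, the integral of $r_i$ over $\vartheta\in[\vartheta_*,(1+\sqrt\theta)\vartheta_*]$ is therefore at most $3\nu\theta\vartheta_*$. Since $-\zeta\le r_i\le1$, there is a time in this interval at which $\sum_ir_i^2\le K\sqrt\theta\,p$. The second assertion follows from \eqref{eq:symloss} and the monotonicity of $L$, because $\theta$ is arbitrary. \qed

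\section{Proof of Theorem \ref{th:ntk}}\label{app:ntk}

We use $\Xi$ and $r_i$ as in Appendix \ref{app:asym}. Let $\|\Xi\|_{\rm inj}$ be the maximum of $\Xi(y_1,\dots,y_\nu)$ over unit vectors. Put
\[
\Lambda=\log H,\qquad\eta=(p^{\nu-1}/H)^{1/2}+(H\sigma^\nu)^{-1}.
\]
Write $X\lesssim Y$ if $X\le\Lambda^KY$ for large $H$, where $K$ does not depend on $K_0$. We choose $K_0$ so large that $X\lesssim\eta$ implies $X=o(1)$.

Let $\cG_t$ be the set of initial weights for which the following hold throughout $[0,t]$, for all $k,i,m$ and all unit vectors $y$:
\begin{align}
|u_{k,i}^{(m)}|&\le\Lambda^2\sigma,&\Big(\sum_k\langle u_k^{(m)},y\rangle^{2\nu-2}\Big)^{\frac1{2\nu-2}}&\le\Lambda^2H^{\frac1{2\nu-2}}\sigma,\label{eq:G12}\\
\|\Xi\|_{\rm inj}&\le\Lambda^{2\nu}\sqrt{pH}\,\sigma^\nu,&|r_i|&\le\Lambda^{2\nu}\big(1+\sqrt{Hp^{\nu-1}}\,\sigma^\nu\big).\label{eq:G34}
\end{align}

\paragraph{The flow is Lipschitz on $\cG_t$.}
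On the cube given by the first bound in \eqref{eq:G12}, the Hessian of $u\mapsto\langle R,A(u)\rangle$ has norm at most
\[
K\|\Xi\|_{\rm inj}(\sqrt p\,\Lambda^2\sigma)^{\nu-2}+K\max_i|r_i|(\Lambda^2\sigma)^{\nu-2}\le\beta
\]
for a deterministic $\beta\lesssim\eta\kappa$. Let $U$ and $U'$ be two trajectories started in $\cG_t$. Apply Taylor's formula to $\langle R,f(\cdot)\rangle$ at $U$ and to $\langle R',f(\cdot)\rangle$ at $U'$. Since $R-R'=f(U)-f(U')$, this gives
\begin{align*}
\frac12\frac d{dt}|U-U'|^2&=-\langle R,df(U)(U-U')\rangle+\langle R',df(U')(U-U')\rangle\\
&\le-\|f(U)-f(U')\|^2+\beta|U-U'|^2 .
\end{align*}
So for $t\le x/\kappa$, the map $U(0)\mapsto U(t)$ is $2$-Lipschitz on $\cG_t$.

\paragraph{Concentration improves the bounds.}
Suppose that $\PP(\cG_t)\ge\frac12$. A real function $\psi$ that is $a$-Lipschitz on $\cG_t$ extends to the whole space with the same constant. By Gaussian concentration,
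\begin{equation}\label{eq:conc}
\PP\big(\cG_t\cap\{|\psi-\EE[\psi\mid\cG_t]|>a\sigma(K+v)\}\big)\le2e^{-v^2/2}.
\end{equation}
The set $\cG_t$ and the flow respect permutations of rows, and also the negation of one row in two modes. So the weights and $\Xi$ have conditional mean zero. By monotonicity of the loss,
\[
p\,\EE[r_i\mid\cG_t]^2\le4\,\EE L(0)=2(p+Hp^\nu\sigma^{2\nu}).
\]

The left sides in \eqref{eq:G12} are $2$-Lipschitz. By \eqref{eq:conc} applied to each $\langle u_k^{(m)},y\rangle$, the second one has conditional mean at most $KH^{1/(2\nu-2)}\sigma$. By telescoping, H\"older's inequality and \eqref{eq:G12}, the function $f(y_1,\dots,y_\nu)$ has Lipschitz constant at most $K\sqrt H(\Lambda^2\sigma)^{\nu-1}$. The same bound holds for $r_i$. It also holds for $\Xi(y_1,\dots,y_\nu)$, because the injective norm of a diagonal tensor is its largest absolute entry.

Apply \eqref{eq:conc} with $v=\Lambda$ to the weights and to $r_i$. Apply it with $v=\sqrt p\,\Lambda$ to the other two quantities, over nets of unit vectors of size $K^p$. Note that $\sqrt p\le H^{1/(2\nu-2)}$. We find that, outside a set of probability $e^{-\Lambda^2/4}$, every trajectory from $\cG_t$ satisfies \eqref{eq:G12} and \eqref{eq:G34} at time $t$ with the right sides halved.

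At $t=0$ the same argument applies first to \eqref{eq:G12} on the whole space, and then to \eqref{eq:G34} on the set where \eqref{eq:G12} holds. While the bounds hold, $|\dot u_k|\le\beta|u_k|$. So the halved bounds at time $t$ imply the original bounds up to time $t+H^{-K}/\kappa$. Induction over these polynomially many steps gives $\PP(\cG_{x/\kappa})\ge1-e^{-\Lambda^2/5}$.

\paragraph{The kernel.}
The initial kernel is a sum of $H$ i.i.d.\ positive semidefinite matrices with mean $\kappa I/H$. Truncate each of them to the event that its weights are at most $\Lambda^2\sigma$. This changes the mean by a relative $o(1)$ and bounds each term by $\lesssim(p\sigma^2)^{\nu-1}\le\eta^2\kappa$. The matrix Bernstein inequality gives $\|\Theta(0)-\kappa I\|_{\rm op}\lesssim\eta\kappa$ with probability $1-O(H^{-2})$.

On $\cG_{x/\kappa}$, each atom moves by $\lesssim\eta\sqrt p\,\sigma$. The row displacement $(\sum_k|z_{ki}(t)-z_{ki}(0)|^2)^{1/2}$ is $3$-Lipschitz. By permutation symmetry, its conditional mean is $\lesssim\eta\sqrt H\sigma$. By \eqref{eq:conc} on the time grid, it is $\lesssim\eta\sqrt H\sigma$ for all $i$ and $t$, with probability $1-O(H^{-2})$. A kernel entry involves at most $2\nu$ rows. It therefore changes by
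\[
\lesssim\sigma^{2\nu-3}\sqrt H\cdot\eta\sqrt H\sigma\le\eta\kappa .
\]
This proves the first assertion.

\paragraph{The loss.}
We have $\dot L=-|df(U)^*R|^2$ and $|df(U(0))^*R|^2=(2+o(1))\kappa L$. The Hessian bound gives
\[
|df(U)^*R-df(U(0))^*R|^2\le\beta^2|U-U(0)|^2\lesssim\eta^4\kappa^2Hp\sigma^2\lesssim\eta^2\kappa\,(p+Hp^\nu\sigma^{2\nu}).
\]
Whp the right side is $o(\kappa L(0))$. So $\dot L=-2\kappa L+o(\kappa L(0))$ on $[0,x/\kappa]$. Since $x$ is arbitrary and $L$ is nonincreasing, the second assertion follows. \qed

\end{document}
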